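# An Exact Parameter Threshold for Recovering Training Data from Trained Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many weights must a network have before its initial and final parameters determine its training set? We study fully connected tanh networks trained on the squared loss, with $N$ inputs in $\mathbb R^d$ and labels from a countable set. We prove that $p>Nd$ weights suffice, provided the first hidden layer has width at least $N$ or every hidden layer has width greater than $d$. With one hidden layer this proviso is automatic. For almost every step size, initialization and choice of inputs, the final parameters determine the samples and the batch order, up to the symmetries of the model. Uniqueness is global and holds at every depth and after any number of epochs. With fewer than $Nd$ parameters, a continuum of training sets gives the same network. The proof combines the Ax–Schanuel inequality with a rank estimate for a polynomial relaxation of training. The results concern identifiability and do not supply an efficient attack.

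## 1 Introduction

Training samples can sometimes be reconstructed from the parameters of a trained network [1, 2]. Such an attack searches for a dataset that explains the observed parameters. Its output is conclusive only if no other dataset explains them equally well, so the basic theoretical question is when training is injective as a function of the data.

Iurada, Bombari, Tommasi and Mondelli [3] proposed a *law of data reconstruction*: a training set of $N$ points in $\mathbb R^d$ becomes recoverable once the number of parameters exceeds about $Nd$. Their theory treats random features with $p\gg Nd$. For networks whose hidden layers are trained, their evidence is experimental. This paper proves the law as an identifiability statement for finite tanh networks with all layers trained, and places the threshold at exactly $Nd$.

### 1.1 The information in two checkpoints

The observer knows the architecture, the number of samples, the step size and two parameter vectors, one from before training and one from after. This situation arises when a public model is fine-tuned and released, or when a federated client returns a model after several local epochs. No intermediate iterate is observed.

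Counting dimensions shows that $Nd$ parameters are necessary. The count says nothing about sufficiency, because training is one particular map and need not behave like a generic one. Even a full-rank Jacobian excludes only nearby datasets. Expansion in the step size does not close this gap, since global injectivity at small step sizes need not persist under analytic continuation. We need an argument that excludes distant datasets after arbitrarily long training.

### 1.2 A fixed training model and the main results

The network has $L\ge1$ hidden layers, with widths $m_0=d,m_1,\dots,m_L,m_{L+1}=1$:
$$
h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\tanh z^l,\qquad f_\theta(x)=W_{L+1}h^L+b_{L+1}. \tag{1}
$$
Either all biases are trained ($\kappa=1$) or all are absent ($\kappa=0$). Let $p=\sum_{l=1}^{L+1}m_lm_{l-1}$ be the number of weights and $P$ the number of all parameters. Thus $P=p$ when $\kappa=0$.

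The inputs are the columns of $X=(x_1,\dots,x_N)$. The labels $y_s$ lie in a fixed countable set $\mathcal Y\subset\mathbb R$, such as $\{\pm1\}$ or $\mathbb Q$. A *schedule* $S$ is a sequence of nonempty batches $S_0,\dots,S_{T-1}\subset\{1,\dots,N\}$ in which every sample occurs the same number $E\ge1$ of times. Training is
$$
\theta^{t+1}=\theta^t+\eta\sum_{s\in S_t}\bigl(y_s-f_{\theta^t}(x_s)\bigr)\nabla_\theta f_{\theta^t}(x_s). \tag{2}
$$
This includes full-batch gradient descent, one-pass SGD and SGD with reshuffling. Our hypothesis on the architecture is
$$
p>Nd,\qquad\text{and}\qquad m_1\ge N\ \ \text{or}\ \ \min_{1\le l\le L}m_l>d. \tag{H}
$$

There are three main results.

1. **A rank estimate for every rational subspace.** Treating the activations as free variables makes training polynomial. Theorem 3.1 shows that the final parameters, together with any proper rational subspace of the preactivations, carry more than $Nd$ degrees of freedom beyond the corresponding exponentials. Submodularity reduces the infinitely many subspaces to three cases.

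2. **Global recovery at the threshold.** Under (H), Theorem 4.2 shows that for almost every $(\eta,\theta^0,X)$, the final parameters determine $(X,y,S)$ up to symmetry. Competing datasets of size $N$ need not be bounded, generic or close to the true one. If $P<Nd$, recovery fails almost everywhere.

3. **Conditioning.** For full-batch training, Theorem 5.1 gives a Lipschitz inverse bound at the true dataset against bounded competitors. Its optimal constant has order $1/(\eta T)$ for short training.

### 1.3 Relation to prior work

The closest result is that of Iurada et al. [3], who show that the span of the random features of the training points approximately identifies those points when $p\gg Nd$. Their estimates are quantitative in high dimension, which ours are not. Loo et al. [2] prove recovery from initial and final parameters in the infinite-width kernel regime. Wang, Lee and Lei [4] recover a batch from one gradient of a sufficiently wide network at designed parameters. Marchand et al. [5] extract from federated updates those samples that are alone in activating a ReLU unit.

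Another line of work uses the optimality conditions of margin maximization in place of the initialization [1]. It gives partial recovery for univariate shallow networks [6], but these conditions alone can admit many other datasets [7]. We know of no earlier theorem giving uniqueness at the dimension count for a finite network trained for an arbitrary number of steps.

Our main external tool is Ax's theorem [8]. The quantity "transcendence degree minus rational dimension", its submodularity and its smallest minimizer are standard in the model theory of exponential fields [9, 10]. One rank computation uses the classical concavity of dimensions of secant varieties; see [11]. The conditioning proof divides by elapsed time and compares with one fixed injective matrix, as Bailey does for two snapshots of a consensus flow [12, Theorem 4.1].

### 1.4 Scope and organization

The theorems concern the tanh activation, the squared loss and real-valued parameters. Section 2 fixes the symmetries and the polynomial relaxation. Section 3 proves the rank estimate, and Section 4 derives global recovery. Section 5 treats conditioning. Section 6 gives obstructions and lists the cases left open.

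## 2 Training runs and functional transcendence

### 2.1 Runs and their symmetries

Two triples $(X,y,S)$ are *equivalent* if they differ by renumbering the samples, in the data and the schedule alike. When $\kappa=0$ we also allow any sample $(x_s,y_s)$ to be replaced by $(-x_s,-y_s)$. A network without biases is odd, so equivalent triples give identical iterates.

Write $\zeta=(\eta,\theta^0,X)\in\mathbb R^q$, where $q=1+P+Nd$, and allow every real $\eta$. For fixed $(y,S)$, the final parameter vector $\Theta_{y,S}(\zeta)$ and all intermediate quantities are real-analytic on $\mathbb R^q$. A nonzero analytic function on $\mathbb R^q$ vanishes only on a closed null set.

### 2.2 Two background results

Ax's theorem [8, Theorem 3] has the following form for analytic functions. If $a_1,\dots,a_r$ are real-analytic on a ball in $\mathbb R^q$ and are $\mathbb Q$-linearly independent modulo constants, then
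$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})\ge r+\operatorname{rank}(\partial a_i/\partial\zeta_j).
$$
We use the consequence
$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\zeta,a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})\ge q+r. \tag{3}
$$
To obtain it, append functions $c_1\zeta_1,\dots,c_q\zeta_q$ while preserving independence modulo constants. Each real $c_j$ must avoid only countably many values. The enlarged family has Jacobian rank $q$, so Ax's bound is $r+2q$. Discarding the $q$ new exponentials gives (3).

We also use o-minimality of $\mathbb R_{\mathrm{an},\exp}$, with analytic cell decomposition and definable choice [13, 14]. Sets described by first-order formulas in polynomials and $\tanh$ are definable in this structure. A definable subset of $\mathbb R^q$ with empty interior is null. If a definable subset of $\mathbb R^q\times\mathbb R^n$ projects onto a set with nonempty interior in $\mathbb R^q$, then it contains the graph of an analytic map on a ball.

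### 2.3 The relaxed run

A *visit* is a pair $e=(s,t)$ with $s\in S_t$. Put $x_e=h^0_e=x_s$ and $y_e=y_s$, and write $u\prec e$ if visit $u$ occurs at an earlier step. Backpropagation expresses (2) as
$$
\begin{aligned}
\beta_e^{L+1}&=y_e-W^t_{L+1}h_e^L-b^t_{L+1},&
\beta_e^l&=\bigl(1-(h_e^l)^2\bigr)\odot(W^t_{l+1})^\top\beta_e^{l+1},\\
W_l^{t+1}&=W_l^t+\eta\sum_{e\text{ at step }t}\beta_e^l(h_e^{l-1})^\top,&
b_l^{t+1}&=b_l^t+\eta\kappa\sum_{e\text{ at step }t}\beta_e^l.
\end{aligned} \tag{4}
$$
Let $I$ be the set of triples $i=(l,j,e)$, where $j$ is a neuron of hidden layer $l$, and put $M=|I|$.

The *relaxed run* is the recursion (4) with the activations $h_i$, $i\in I$, treated as indeterminates. Its final parameters $\Theta$ and its preactivations $Z_e^l=W_l^th_e^{l-1}+b_l^t$ are polynomials in $(\zeta,h)$. Substituting the true activations gives the true final parameters and the true preactivations $z_i$.

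In the relaxed run, **the vectors $\beta$, the biases, and the weights and preactivations of layers $l\ge2$ involve neither $X$ nor $W_1^0$.** The first layer satisfies
$$
W_1^t=W_1^0+\eta\Lambda_tX^\top,\qquad
Z_e^1=W_1^0x_e+b_1^0+\eta\sum_{u\prec e}\beta_u^1\,(x_u\cdot x_e+\kappa). \tag{5}
$$
Here column $s$ of $\Lambda_t$ is the sum of $\beta^1_u$ over the visits to sample $s$ before step $t$.

Let $\bar\beta^1_{je}$ denote $\beta^1_{je}$ at $\eta=0$. It has degree at least two in $h^1_{je}$, while every other member of this family has degree at most one in that variable. The family does not involve $X$. Hence
$$
\text{the polynomials }\bar\beta^1_{je}\text{ are linearly independent over }\mathbb R(X). \tag{6}
$$

**Lemma 2.1 (Independence of the activations).** *As functions of $\zeta$, the true preactivations $z_i$ are linearly independent modulo constants, and the true activations $h_i$ are algebraically independent over $\mathbb R(\zeta)$.*

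*Proof.* First suppose that a combination $\sum_i\lambda_iZ_i$ of the relaxed preactivations is constant. Set $\eta=0$. For $l\ge2$, the monomial $(W_l^0)_{j1}h^{l-1}_{1e}$ occurs only in $Z^l_{je}$, so $\lambda$ is supported in the first layer. The monomial $(W_1^0)_{j1}(x_s)_1$ shows that $\lambda_{je}$ sums to zero over the visits to each sample $s$.

By (5) and (6), the coefficient of $\eta$ gives
$$
\sum_{e\succ u}\lambda_{je}(x_u\cdot x_e+\kappa)=0\qquad\text{for all }j,u.
$$
Thus, for each sample, every tail sum of $\lambda_{je}$ over its visits vanishes as well. It follows that $\lambda=0$.

Now order $I$ by step and then by layer, so that $Z_i$ involves only earlier activations. Suppose the first $r$ true activations are algebraically independent over $\mathbb R(\zeta)$. Then $z_1,\dots,z_{r+1}$ are linearly independent modulo constants, because the polynomials $Z_1,\dots,Z_{r+1}$ are. Apply (3) to $2z_1,\dots,2z_{r+1}$. Since $e^{2z_i}=(1+h_i)/(1-h_i)$, the field in (3) is $\mathbb R(\zeta,h_1,\dots,h_{r+1})$. This completes the induction. ∎

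We may therefore identify the field generated by a true run with the rational function field of the relaxed run.

## 3 The structural theorem for arbitrary rational subspaces

Put $k=\mathbb R(\eta,\theta^0)$ and $\xi_i=(1+h_i)/(1-h_i)$. For a subspace $U\subset\mathbb Q^I$, define
$$
C_U=k\Bigl(\Theta;\ \lambda\cdot Z,\ \textstyle\prod_i\xi_i^{\lambda_i}\ \ (\lambda\in U\cap\mathbb Z^I)\Bigr),
\qquad
\delta(U)=\operatorname{trdeg}_kC_U-\dim U.
$$
In Section 4, $U$ will consist of the combinations of preactivations shared by two runs.

**Theorem 3.1 (Excess rank on proper subspaces).** *Assume (H). For every label vector, every schedule and every proper subspace $U\subsetneq\mathbb Q^I$, we have $\delta(U)>Nd$.*

*Proof.* Differentials are taken in $(X,h)$, and all ranks are generic ranks. Put $\omega_i=dh_i/(1-h_i^2)=\tfrac12d\log\xi_i$. By the Jacobian criterion, $\operatorname{trdeg}_kC_U$ is the rank of the covectors $d\Theta$, $\lambda\cdot dZ$ and $\lambda\cdot\omega$, with $\lambda\in U$.

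*Step 1: a reduced system.* Discard the bias coordinates of $\Theta$. Subtract the initial weights from the others, divide by $\eta$, and set $\eta=0$. Next substitute $W^0_{L+1}=Ra^\top$, divide the output block by $-R$ and the other blocks by $-R^2$, and set $1/R=0$. None of these operations increases the rank.

Omitting the superscript $0$ and writing $W_{L+1}=a^\top$, we have replaced $\Theta$ by the blocks
$$
G_l=\sum_e\gamma_e^l(h_e^{l-1})^\top,\qquad
\gamma_e^{L+1}=a\cdot h_e^L,\qquad
\gamma_e^l=\bigl(1-(h_e^l)^2\bigr)\odot W_{l+1}^\top\gamma_e^{l+1}.
$$
We have also replaced $dZ$ by $dY$, where $Y_e^l=W_lh_e^{l-1}$. Let $\mathcal S(U)$ be the span of $dG$, $\lambda\cdot dY$ and $\lambda\cdot\omega$ for $\lambda\in U$. Then
$$
\delta(U)\ge\delta_0(U):=\dim\mathcal S(U)-\dim U.
$$
The reduced system involves neither the labels nor the order of the visits. We index visits by $(s,\nu)$ with $1\le\nu\le E$.

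*Step 2: reduction to symmetric subspaces.* We have $\mathcal S(U+U')=\mathcal S(U)+\mathcal S(U')$ and $\mathcal S(U\cap U')\subset\mathcal S(U)\cap\mathcal S(U')$. Therefore
$$
\delta_0(U+U')+\delta_0(U\cap U')\le\delta_0(U)+\delta_0(U').
$$
The minimizers of $\delta_0$ are thus closed under intersection, and there is a unique smallest minimizer $U_*$.

Consider the following substitutions:

- negate the activations of one hidden neuron, together with its incoming and outgoing weights;
- negate one input, together with all of its activations;
- permute the samples, or the neurons of one hidden layer together with their weights.

Each permutes the entries of $G$ up to sign, and acts on $(Y_i)$ and $(\omega_i)$ by the same signed permutation of $I$. Each therefore preserves $\delta_0$ and fixes $U_*$.

The sign changes split any invariant subspace into blocks indexed by $(l,j,s)$. The permutations make the blocks within a layer equal. Hence $U_*$ has the form
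$$
U=\bigoplus_{l=1}^L\mathbb Q^{m_l}\otimes\mathbb Q^N\otimes A_l,\qquad A_l\subset\mathbb Q^E. \tag{7}
$$
It suffices to show that $\delta_0(\mathbb Q^I)=Nd$ and that $\delta_0(U)>Nd$ for every proper subspace of the form (7). Indeed, these facts force $U_*=\mathbb Q^I$, so that no proper subspace is a minimizer.

*Step 3: the symmetric subspaces.* Fix $U$ as in (7). Call a tangent vector *admissible* if it is annihilated by $\lambda\cdot\omega$ for all $\lambda\in U$. These covectors span a space of dimension $\dim U$. Hence $\delta_0(U)$ is the rank of $dG$ and the $\lambda\cdot dY$ on admissible vectors. All $X$-directions are admissible, and so is
$$
v^l_{js}(\alpha)=\sum_{\nu=1}^E\alpha_\nu\bigl(1-(h^l_{js\nu})^2\bigr)\frac{\partial}{\partial h^l_{js\nu}}
\qquad\text{whenever }\alpha\perp A_l.
$$

For $l\le L$, let $\Gamma_l$ be the $m_l\times N$ matrix with columns $\sum_\nu\gamma^l_{s\nu}$. Then
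$$
\operatorname{rank}\Gamma_l=\min(m_l,N). \tag{8}
$$
For a witness, set all weights to $1$, set $h^l_{js\nu}=1$ for $j\ne s$, and set every other activation to $\tfrac12$. The resulting matrix has positive diagonal entries and zeros elsewhere.

Write $\mathbf 1$ for the all-ones vector in $\mathbb Q^E$.

*Case 1: $m_1\ge N$, or $A_1$ is not orthogonal to $\mathbf 1$.* If $m_1\ge N$, then $G_1=\Gamma_1X^\top$ has rank $Nd$ on the $X$-directions by (8). Otherwise $m_1>d$ by (H), and the covectors $\lambda\cdot dY$ include every entry of $d(W_1X)$. These again have rank $Nd$ on the $X$-directions. When $U=\mathbb Q^I$ only the $X$-directions are admissible, so $\delta_0(\mathbb Q^I)=Nd$.

If $U$ is proper, choose $l$ and a nonzero $\alpha\perp A_l$. The entry
$$
(G_{l+1})_{11}=\sum_e\gamma^{l+1}_{1e}h^l_{1e}
$$
does not depend on $X$, and its derivative along $v^l_{11}(\alpha)$ is nonzero. To check the latter, keep one $\nu$ with $\alpha_\nu\ne0$ and set $h^l_{11\nu'}=1$ for $\nu'\ne\nu$. One term remains, and it is nonzero when the weights are $1$ and the other activations are $\tfrac12$. Block triangularity gives $\delta_0(U)\ge Nd+1$.

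In the remaining cases, every hidden width exceeds $d$ and $A_1\perp\mathbf 1$.

*Case 2: $A_l\ne0$ for some $l\ge2$.* Take the least such $l$ and a nonzero $\alpha\in A_l$. The vectors $v^{l-1}_{js}(\mathbf 1)$ are admissible. For fixed $s$, the derivatives of $\sum_\nu\alpha_\nu Y^l_{s\nu}$ along them form the matrix
$$
W_l\operatorname{diag}_j\Bigl(\sum_\nu\alpha_\nu\bigl(1-(h^{l-1}_{js\nu})^2\bigr)\Bigr).
$$
Its rank is $\min(m_l,m_{l-1})>d$. Different samples give separate blocks, so $\delta_0(U)>Nd$.

*Case 3: $A_l=0$ for all $l\ge2$.* Every $v^l_{js}(\mathbf 1)$ is admissible. Specialize the activations to be equal across the visits to each sample. This bounds $\delta_0(U)$ below by the rank of $dG$ in all variables for $E=1$.

Let $\rho_n$ be that rank when there are $n$ samples. The map $G$ is a sum of $n$ copies of one map in separate variables, so $\rho_n$ is the dimension of a sum of $n$ column spaces. Submodularity of dimension and symmetry among the copies show that $\rho_{n+1}-\rho_n$ is nonincreasing. Also $\rho_0=0$.

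Let $\mu$ be the largest hidden width. We claim that $\rho_\mu=p$. The block $G_l$ depends only on $h^{l-1},\dots,h^L$, so the Jacobian is block triangular. For $l\le L$, its diagonal block is the linear map $H\mapsto\Gamma_lH^\top$. With $\mu$ samples this map is onto, by (8). For the output layer, the derivative in a single vector $h=h^L_s$ is $(a\cdot h)\,\mathrm{Id}+ha^\top$, which is invertible when $a\cdot h\ne0$. This proves the claim.

The weights entering and leaving a widest layer give $p\ge\mu(d+1)$. By concavity,
$$
\delta_0(U)\ge\rho_N\ge p\min(1,N/\mu)\ge\min\{p,\,N(d+1)\}>Nd.\qquad∎
$$

## 4 From rational relations to training sets

**Proposition 4.1 (Rigidity of analytic correspondences).** *Assume (H), and fix $(y,S)$ and $(y',S')$ with $N$ samples each. Let $\zeta\mapsto(\eta,\theta^0,X'(\zeta))$ be an analytic local diffeomorphism on a ball in $\mathbb R^q$, and suppose that*
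$$
\Theta_{y,S}(\eta,\theta^0,X)=\Theta_{y',S'}(\eta,\theta^0,X'(\zeta)).
$$
*Then $(X'(\zeta),y',S')$ is equivalent to $(X,y,S)$ throughout the ball.*

*Proof.* Primes refer to the second run. We work in the fraction field of the analytic functions on the ball. Lemma 2.1 applies to both runs, since a local diffeomorphism has open image. Thus $F=k(X,h)$ and $F'=k(X',h')$ have transcendence degrees $Nd+M$ and $Nd+M'$ over $k$.

*Step 1: the preactivations have the same rational span.* Let
$$
U=\{\lambda\in\mathbb Q^I:\ \lambda\cdot z\in\mathbb R+\operatorname{span}_{\mathbb Q}(z')\}.
$$
Modulo constants, $z$ and $z'$ together span a rational space of dimension $M+M'-\dim U$. By (3),
$$
\operatorname{trdeg}_kFF'\ge Nd+M+M'-\dim U.
$$

The subfield $C_U\subset F$ is algebraic over $F'$. Indeed, $F'$ contains $\Theta$, and for $\lambda\in U$ it contains $\lambda\cdot z$ and a positive integer power of $e^{2\lambda\cdot z}$. Consequently
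$$
\operatorname{trdeg}_kFF'\le(Nd+M)+(Nd+M')-\bigl(\delta(U)+\dim U\bigr).
$$
The two inequalities give $\delta(U)\le Nd$, so $U=\mathbb Q^I$ by Theorem 3.1. Exchanging the runs gives the reverse inclusion of spans. Hence $M=M'$ and
$$
z'=Az+c,\qquad A\in\mathrm{GL}_M(\mathbb Q),\quad c\in\mathbb R^M. \tag{9}
$$

*Step 2: matching the last hidden layer.* Let $\mathcal E=\mathbb R(e^{\lambda\cdot z}:\lambda\in\mathbb Q^I)$. By (9), it contains both $h$ and $h'$. It is algebraic over $\mathbb R(h)$, so the coordinates of $\zeta$ are algebraically independent over $\mathcal E$. We may therefore compare coefficients in $\mathcal E[\zeta]$.

The final output weights of both runs lie in $\mathcal E[\eta,\theta^0]$. Their coefficients of $\eta$ give
$$
\sum_e(y_e-b^0_{L+1}-W^0_{L+1}h_e^L)\,h_e^L=\sum_{e'}(y'_{e'}-b^0_{L+1}-W^0_{L+1}h'^L_{e'})\,h'^L_{e'}.
$$
Comparing coefficients again, and omitting the superscript $L$, we obtain
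$$
\sum_eh_eh_e^\top=\sum_{e'}h'_{e'}h'^\top_{e'},\qquad
\sum_ey_eh_e=\sum_{e'}y'_{e'}h'_{e'},\qquad
\kappa\sum_eh_e=\kappa\sum_{e'}h'_{e'}. \tag{10}
$$
For a common denominator $n$ of $A$, these are identities between rational functions of the algebraically independent elements $e^{2z_i/n}$. They therefore remain true when $z$ is a free real vector and $z'=Az+c$.

Fix a neuron $j$. The first identity in (10) gives
$$
\sum_e\tanh^2z_{je}=\sum_{e'}\tanh^2z'_{je'}.
$$
Differentiating in two distinct variables $z_i,z_{i'}$ yields
$$
\sum_{e'}A_{je',i}\,A_{je',i'}\,(\tanh^2)''(z'_{je'})=0.
$$
The entries of $z'$ are independent coordinates and $(\tanh^2)''$ is nonconstant, so every product $A_{je',i}A_{je',i'}$ vanishes. Each $z'_{je'}$ thus depends on a single variable. These variables are distinct because $A$ is invertible, so they must be exactly the $z_{je}$.

If $\tanh^2(\alpha w+c_0)-\tanh^2w$ is constant in $w$ and $\alpha\ne0$, letting $w\to\infty$ shows that the constant is zero. Then $c_0=0$ and $\alpha=\pm1$. Hence
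$$
z'_{je'}=\sigma_{je'}\,z_{j,\pi_j(e')}
$$
for a bijection $\pi_j$ between visits and signs $\sigma_{je'}$. The off-diagonal entries of the first identity in (10) show that neither the bijection nor the sign depends on $j$.

Write $e=\pi(e')$ and $\sigma=\sigma_{e'}$. The other identities in (10) give $y'_{e'}=\sigma y_e$, and $\sigma=1$ if $\kappa=1$.

*Step 3: descending to the first layer.* Suppose $z'^l_{e'}=\sigma z^l_e$ with $l\ge2$. Both sides lie in $\mathcal E[\eta,\theta^0]$. Setting $\eta=0$ and comparing coefficients of $W_l^0$ gives $h'^{\,l-1}_{e'}=\sigma h^{l-1}_e$, and so $z'^{\,l-1}_{e'}=\sigma z^{l-1}_e$.

By induction the first-layer preactivations match. With $W=W_1^0$, $e=(s,t)$ and $e'=(s',t')$, this reads
$$
(W+\eta\Lambda'_{t'}X'^\top)x'_{s'}+b_1'^{\,t'}=\sigma\bigl[(W+\eta\Lambda_tX^\top)x_s+b_1^t\bigr]. \tag{11}
$$

*Step 4: matching the inputs.* Let $K$ be generated over $\mathcal E$ by $\eta$ and the initial parameters other than $W$. The entries of $X$ and $W$ are algebraically independent over $K$. All biases and all matrices $\Lambda,\Lambda'$ have entries in $K$.

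Suppose first that $m_1\ge N$. The matrix $\Lambda'_{T'}$ has rank $N$, because the reduction in Section 3 turns it into $\Gamma_1$. Equality of the final first-layer weights gives $\Lambda'_{T'}X'^\top=\Lambda_TX^\top$. Thus $X'=XV$ for some $V\in K^{N\times N}$. Comparing the terms of (11) that contain $W$ gives $x'_{s'}=\sigma x_s$.

Otherwise $m_1>d$, and we use induction on $t'$. Only samples visited before step $t'$ contribute to $\Lambda'_{t'}X'^\top$, so by induction this matrix has entries in $K(X)$. The entries of $\widetilde W=W+\eta\Lambda'_{t'}X'^\top$ are therefore algebraically independent over $K(X)$. Equation (11) becomes
$$
\widetilde W(x'_{s'}-\sigma x_s)=v,\qquad v\in K(X)^{m_1}.
$$
If $v\ne0$, the matrix $[\widetilde W\ \ v]$ has rank $d+1$, which contradicts this equation. Hence $v=0$. Since $\widetilde W$ has rank $d$, we again get $x'_{s'}=\sigma x_s$.

Distinct primed samples correspond to distinct unprimed samples, because the entries of $X'$ are algebraically independent. After passing to an equivalent triple, we have $X'=X$, $y'=y$ and $\sigma=1$ for every visit.

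*Step 5: matching the schedules.* For $e=\pi(e')$, compare the coefficients of $\eta$ in $z'^1_{e'}=z^1_e$. By (5),
$$
\sum_{u'\prec e'}\bar\beta^1_{\pi(u')}\,(x_{\pi(u')}\cdot x_e+\kappa)=\sum_{u\prec e}\bar\beta^1_u\,(x_u\cdot x_e+\kappa).
$$
By (6), $\pi$ maps the visits before $e'$ onto the visits before $e$. It preserves samples and batches are nonempty, so $S'=S$. ∎

**Theorem 4.2 (Global recovery above the threshold).** *Assume (H). There is a null set $\mathcal N\subset\mathbb R^q$ such that the following hold for every $(\eta,\theta^0,X)\notin\mathcal N$, every $y\in\mathcal Y^N$ and every schedule $S$.*

1. *The derivative $D_X\Theta_{y,S}$ has rank $Nd$.*
2. *Let $X'\in\mathbb R^{d\times N}$, let $y'\in\mathcal Y^N$, and let $S'$ be any schedule. Then $\Theta_{y',S'}(\eta,\theta^0,X')=\Theta_{y,S}(\eta,\theta^0,X)$ if and only if $(X',y',S')$ is equivalent to $(X,y,S)$.*

*Proof.* There are countably many choices of labels and schedules, so we may fix them.

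Suppose that $D_X\Theta_{y,S}$ has rank below $Nd$ everywhere. Choose a point of maximal rank at which the inputs are nonzero and distinct up to sign. Near it, the map $\zeta\mapsto(\eta,\theta^0,\Theta_{y,S}(\zeta))$ has constant rank below $q$. By the analytic rank theorem, it is a projection in suitable coordinates.

A small nonzero translation along its fibers satisfies the hypotheses of Proposition 4.1 with $(y',S')=(y,S)$. However, it changes $X$, and by less than any nontrivial signed permutation of the columns does. This contradiction shows that some minor of order $Nd$ is a nonzero analytic function, which proves part 1.

For part 2, consider the definable set of pairs $(\zeta,X')$ that give equal final parameters and inequivalent triples. Suppose its projection to $\mathbb R^q$ has nonempty interior. It then contains the graph of an analytic map $X'(\zeta)$ on a ball, which we shrink so that part 1 holds throughout. Differentiation gives
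$$
D_X\Theta_{y,S}=D_{X'}\Theta_{y',S'}\cdot D_XX'.
$$
Hence $D_XX'$ is invertible. Proposition 4.1 now says that the triples are equivalent, a contradiction. The projection therefore has empty interior and is null. The converse implication was noted in Section 2.1. ∎

The exceptional set is common to all labels and schedules. The theorem thus holds almost surely whenever $(\eta,\theta^0,X)$ has a joint density, however the labels and the schedule depend on the inputs.

**Corollary 4.3 (The reconstruction threshold).** *Suppose that $L=1$, or that every hidden width exceeds $d$. If $p>Nd$, the final parameters determine almost every training set up to equivalence. If $P<Nd$, then for almost every $\zeta$, the inputs giving the same final parameters include a manifold through $X$ of dimension at least $Nd-P$.*

*Proof.* If $L=1$ and $m_1<N$, the inequality $m_1(d+1)>Nd$ gives $m_1>(N-m_1)d\ge d$. So $p>Nd$ implies (H) in both cases, and Theorem 4.2 applies. For the second assertion, $D_X\Theta$ has locally constant rank at most $P$ outside a null set, and the rank theorem applies. ∎

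Without biases $P=p$, so the corollary decides every case except $p=Nd$.

## 5 Training-time conditioning

In this section $\mathcal Y$ is finite and training consists of $T$ full-batch steps. Fix a dataset $\mathcal D=(X,y)$ and a radius $R>\|X\|$. The competitors form the compact set
$$
\mathcal K=\{(X',y'):\|X'\|\le R,\ y'\in\mathcal Y^N\}.
$$
Let $\operatorname{dist}(\mathcal D',[\mathcal D])$ be the Euclidean distance from $\mathcal D'$ to the nearest dataset equivalent to $\mathcal D$. Let $K_{\eta,T}$ be the smallest constant such that
$$
\operatorname{dist}(\mathcal D',[\mathcal D])\le K_{\eta,T}\,\|\Theta(\mathcal D')-\Theta(\mathcal D)\|\qquad\text{for all }\mathcal D'\in\mathcal K.
$$
If the final parameters are observed with error at most $\varepsilon$, every best-fitting dataset in $\mathcal K$ lies within $2K_{\eta,T}\,\varepsilon$ of $[\mathcal D]$.

**Theorem 5.1 (Order of the inverse constant).** *Assume (H). For almost every $(\eta,\theta^0,X)$, the constant $K_{\eta,T}$ is finite for every $T$. For almost every $(\theta^0,X)$, there are $c,C,\tau_0>0$, independent of $\eta$ and $T$, such that*
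$$
\frac{c}{\eta T}\le K_{\eta,T}\le\frac{C}{\eta T}\qquad\text{whenever }0<\eta T\le\tau_0.
$$

*Proof.* Let $F$ be a map on $\mathcal K$ that is $C^1$ in the inputs. Suppose its fiber through $\mathcal D$ is $[\mathcal D]\cap\mathcal K$, and that $D_XF$ has least singular value at least $s_0>0$ at each point of this finite fiber. Let $\widetilde F$ be constant on the fiber and sufficiently close to $F$ in $C^1$.

On fixed small balls around the fiber points, $D_X\widetilde F$ differs by at most $s_0/2$ from the value of $D_XF$ at the center. Integration along segments gives
$$
\|\widetilde F(\mathcal D')-\widetilde F(\mathcal D)\|\ge\tfrac12s_0\operatorname{dist}(\mathcal D',[\mathcal D]).
$$
Outside these balls the left side is bounded below by compactness, and the distance is bounded above. So all such maps $\widetilde F$ satisfy an inverse bound with one constant. Taking $\widetilde F=F=\Theta$ and using Theorem 4.2 proves the first assertion.

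For the second, take
$$
F(X',y')=\sum_s\bigl(y'_s-f_{\theta^0}(x'_s)\bigr)\nabla_\theta f_{\theta^0}(x'_s).
$$
One full-batch step gives $\theta^1=\theta^0+\eta F$. By Theorem 4.2, $F$ has the required properties for almost every $(\theta^0,X)$.

Put $\tau=\eta T$. For small $\tau$, the discrete Grönwall inequality gives $\theta^t-\theta^0=O(\tau)$ and $D_X\theta^t=O(\tau)$, uniformly on $\mathcal K$ and in $t\le T$. Summing (2) then shows that
$$
\widetilde F:=(\Theta-\theta^0)/\tau=F+O(\tau)\quad\text{in }C^1.
$$
This gives the upper bound. It also gives $\|D_X\Theta\|=O(\tau)$, and small perturbations of $X$ yield the lower bound. ∎

## 6 Discussion, obstructions, and scope

Some width hypothesis is necessary, because parameters in later layers cannot always compensate for a narrow first layer.

**Proposition 6.1 (First-layer obstruction).** *Suppose $d\ge\tfrac32N^2$. At every depth, with or without biases, the conclusion of Theorem 4.2 holds if and only if $m_1\ge N$.*

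*Proof.* If $m_1\ge N$, then $p>m_1d\ge Nd$ and (H) holds.

Conversely, by (4) and (5), all true activations depend on $X$ only through $W_1^0X$ and $X^\top X$. The final parameters are therefore a function of $(W_1^0X,\ X^\top X,\ \Lambda_TX^\top)$. If $m_1<N$, this gives
$$
\operatorname{rank}D_X\Theta\le m_1N+\tfrac12N(N+1)+m_1d<Nd.
$$
Almost every $X$ then lies in a fiber of positive dimension. ∎

**Unknown initialization.** The derivative $D_{\theta^0}\Theta$ is the identity at $\eta=0$, so it is invertible for almost every $\zeta$. By the implicit function theorem, every nearby dataset reaches the same final parameters from some nearby initialization. Exact recovery therefore requires information about the starting point.

**Remaining cases.** We do not decide the boundary $p=Nd$, or the window $p\le Nd\le P$ for networks with biases. Deep networks that violate the width condition in (H) are covered only by the two dimension obstructions. The proof uses the oddness of $\tanh$ and its rational dependence on an exponential, so other activations and losses need their own analysis.

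**Finite precision.** The constants in Theorem 5.1 depend on the instance, and we give no bound on them in terms of $N$ and $d$. Whether reconstruction just above $Nd$ parameters is possible in polynomial time, or from weights stored at ordinary precision, remains open.
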